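# How large must a minority group be to benefit from overparameterization?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide interpolating models predict well on average, but an average can hide a small group. Maity et al. (2022) computed the limiting minority risk of random feature regression for two groups with linear responses and a common spherical covariate law, in the proportional regime. We derive a finite-sample risk formula for the minimum norm interpolant that allows any nearly orthogonal covariates, any labels and any number of groups. In a wide range of dimensions it is accurate even at a single test point. The formula identifies a critical group size, $\Lambda=\|X\|_{\rm op}^2/d$. For every group with somewhat more than $\Lambda$ samples, the risk is its infinite-width value plus a nonnegative multiple of $1/(N-n)$, where $N$ is the width and $n$ the sample size. The threshold is sharp up to $n^{o(1)}$ factors: at every scale $\Lambda\asymp n^a$, $0<a<1$, we exhibit a group of size comparable to $\Lambda$ whose risk strictly increases with the width.

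## 1 Introduction

Once a model can interpolate its training data, further growth often lowers its average error [2]. The evidence for small subpopulations is mixed. Sagawa et al. [3] report that wider models can have larger worst-group error, while Pham et al. [4] find that size is mostly helpful or neutral.

Maity et al. [1] study this question for random feature regression. Their main theorem gives the limiting minority risk for two groups with linear regression functions and covariates uniform on a sphere, when dimension, sample size and width grow proportionally. The ridge penalty is removed after this limit, and the decrease of the risk with the width is read from plots. They suggest that equal covariate laws are the least favorable case for the minority, and they leave unequal laws open.

We extend the overparameterized part of their theorem to general groups. *Whether width is guaranteed to help a group depends on how its size compares with the top eigenvalue of the data Gram matrix.* Our contributions are:

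1. An explicit risk formula with a finite-sample error bound for the interpolant itself (Theorem 1). It consists of the Gaussian-feature formula and two non-Gaussian corrections.
2. A threshold on the group size above which both corrections vanish, so that width helps, with matching examples in which width hurts (Theorem 2). Equal covariate laws are therefore not the worst case.
3. A closed form and a proof of strict monotonicity in the model of [1] (Corollary 1), and a proof that balanced subsampling lifts every group above the threshold (Corollary 2).

## 2 Problem setup

### 2.1 Data and groups

The training data are a matrix $X\in\mathbb R^{n\times d}$ with rows $x_i$ and an arbitrary label vector $y\in\mathbb R^n$. A *group* is a covariate law $Q$ together with a regression function $f_\star\in L^2(Q)$. Writing $\|\cdot\|_Q$ for the norm of $L^2(Q)$, its risk is
$$R_Q(f)=\|f-f_\star\|_Q^2 .$$
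The group has *size $m$* if $m$ of the training covariates are drawn i.i.d. from $Q$. The other covariates need not be random.

### 2.2 Random feature models

The model is $f(x)=\sum_{j\le N}a_j\varphi_x(\theta_j)$, where $\varphi_x(\theta)=\sigma(\theta^\top x/\sqrt d)$. Unless stated otherwise, $\mathbb E$ averages over the weights with the data held fixed. Put
$$\phi=(\varphi_{x_i})_{i\le n},\qquad K=\mathbb E[\phi\phi^\top],\qquad k_x=\mathbb E[\varphi_x\phi].$$

**Assumption 1.** The $\theta_j$ are i.i.d., either $N(0,I_d)$ or uniform on the sphere of radius $\sqrt d$. The activation is locally Lipschitz, with $|\sigma(u)|,|\sigma'(u)|\le c_\sigma e^{c_\sigma|u|}$.

**Assumption 2.** For constants $\eta\in(0,\frac12]$ and $c_K>0$,
$$\eta\le |x_i|/\sqrt d\le 1/\eta,\qquad |x_i^\top x_j|/d\le n^{-\eta}\ \ (i\ne j),\qquad K\succeq c_KI,$$
and $Q$ is supported in $\{|x|\le\sqrt d/\eta\}$.

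If $\sigma$ is not a polynomial, the bound on $K$ follows from the other conditions (Lemma 3). Those hold with high probability, for example, when each group is a well-conditioned linear image of the uniform law on the sphere or hypercube and $n$ is at most any fixed power of $d$.

### 2.3 Training

We take $N\ge(1+\eta)n$ and fit $\hat a=Z^\dagger y$, where $Z_{ij}=\varphi_{x_i}(\theta_j)$. The resulting predictor is $\hat f$. Its infinite-width counterpart is $f_\infty(x)=k_x^\top K^{-1}y$.

To exclude nearly singular $Z$, we condition on $\Omega=\{ZZ^\top/N\succeq cK\}$ for a small constant $c$. By Lemma 4, $\mathbb P(\Omega^c)\le e^{-cN}$.

## 3 The risk of a group

Define four functions of a single weight vector $\theta$:
$$h=y^\top K^{-1}\phi,\qquad r_x=\varphi_x-k_x^\top K^{-1}\phi,\qquad \ell=\phi^\top K^{-1}\phi,\qquad \rho=\int r_x^2\,dQ(x).$$
Here $h$ is the infinite-width output weight, $r_x$ is the part of the test feature that the training features do not explain, and $\ell$ is the leverage of the neuron. Note that $\mathbb Eh^2=y^\top K^{-1}y$ and $\mathbb E\ell=n$.

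**Definition 1.** Let $\Lambda=\|X\|_{\rm op}^2/d$. Set $\bar\Lambda=\Lambda$ if $\sigma$ is Lipschitz. Otherwise set $\bar\Lambda=n^\iota\Lambda$, for an arbitrarily small fixed $\iota\in(0,\eta/2)$. Define
$$J=\frac{\mathbb Eh^2}{N},\qquad \epsilon=\sup_{\mathbb EF^2\le1}\big\|x\mapsto\mathbb E[r_xF]\big\|_Q,$$
$$\chi=\sqrt{\bar\Lambda/N},\qquad \zeta=\epsilon\bar\Lambda/\sqrt N,\qquad \delta=\chi+\sqrt\zeta+\zeta .$$

Throughout, Assumptions 1 and 2 are in force, constants depend only on $\sigma,\eta,c_K,\iota$, and $n$ exceeds such a constant. Since $\eta^2\le\Lambda\le Cn^{1-\eta}$, we have $cN^{-1/2}\le\chi\le Cn^{-\eta/4}$. Also $\epsilon\le C$ and $J\le C|y|^2/N$.

**The bias term.** With Gaussian features the mean predictor equals $f_\infty$ at every width above $n+1$. With nonlinear features, neurons of high leverage are discounted, and this displaces the mean. Put
$$\Delta(x)=\mathbb E[(\ell-n)\,r_x\,h].$$

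**Lemma 1.** $\ \big\|\mathbb E[\hat f\mid\Omega]-f_\infty+\Delta/N\big\|_Q\le C\delta\sqrt J$.

**The variance term.** The fluctuations of the predictor are described by
$$\mathscr V_N=\frac{\mathbb E\rho\;\mathbb Eh^2}{N-n}+\frac{\operatorname{Cov}(\rho,h^2)}{N}.$$

**Lemma 2.** We have
$$\Big|\mathbb E\big[\|\hat f-f_\infty\|_Q^2\mid\Omega\big]-\frac{\|\Delta\|_Q^2}{N^2}-\mathscr V_N\Big|\le C\delta\sqrt J\Big\{(1+\delta)\sqrt J+\frac{\|\Delta\|_Q}{N}\Big\}.$$

The two lemmas combine into the risk formula.

**Theorem 1 (risk formula).** For every $y$, every group $(Q,f_\star)$ and every $N\ge(1+\eta)n$,
$$\mathbb E[R_Q(\hat f)\mid\Omega]=\Big\|f_\infty-\frac{\Delta}{N}-f_\star\Big\|_Q^2+\frac{\mathbb E\rho\;\mathbb Eh^2}{N-n}+\frac{\operatorname{Cov}(\rho,h^2)}{N}+\mathscr E,\tag{1}$$
where
$$|\mathscr E|\le C\delta\sqrt J\Big\{(1+\delta)\sqrt J+\sqrt{R_Q(f_\infty)}+\|\Delta\|_Q/N\Big\}.$$
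Moreover, $\operatorname{Var}\big(\sqrt{J+R_Q(\hat f)}\mid\Omega\big)\le CJ(\epsilon+N^{-1/4})$.

None of $f_\infty,\Delta,\rho,h$ depends on $N$, so (1) displays the whole dependence on the width.

If $\bar\Lambda=o(\sqrt N)$, then $\delta\to0$ uniformly over all $Q$, including point masses and groups absent from the training set. The well-conditioned designs above have $\Lambda\asymp1+n/d$, so this covers $n\le d^{2-c}$. For larger $\Lambda$, a group of size $m$ has $\epsilon^2\le C\log m/m$ with high probability (Appendix C), and $\delta\to0$ once $m/\log m\gg\bar\Lambda^2/N$.

### 3.1 The critical group size

**Theorem 2 (threshold).**

(a) Consider a group of size $m\ge2$, and put $\kappa=\sqrt{\bar\Lambda\log m/m}$. Outside an event of probability $2/m$ for its covariates, the following holds whenever Assumption 2 is satisfied and $\kappa\le1$. For all $y$, $f_\star$ and $N\ge(1+\eta)n$,
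$$\Big|\mathbb E[R_Q(\hat f)\mid\Omega]-R_Q(f_\infty)-\frac{\mathbb E\rho\cdot y^\top K^{-1}y}{N-n}\Big|\le C\kappa\Big(J+\sqrt{J\,R_Q(f_\infty)}\Big).\tag{2}$$

(b) Take Gaussian weights and $\sigma(u)=u^3+u^2-3u-1$. For every $a\in(0,1)$ and $\vartheta>0$ there is a sequence of four-group models with labels $\pm1$ that satisfies Assumption 2 with probability tending to one. One group has size $m=\lfloor n^a\rfloor$, and $\Lambda/m\to2\vartheta^2$. If $N/n\to\gamma>1$, the risk of this group converges in probability to
$$\mathscr R(\gamma)=\Big\{\frac23+\frac{8\vartheta}{249}\Big(1-\frac{54}{37\gamma}\Big)\Big\}^2+\frac{8}{83(\gamma-1)}.\tag{3}$$
For $\vartheta\le1$ this is strictly decreasing on $(1,\infty)$. For $\vartheta\ge6$ it is strictly increasing on $[2,\infty)$.

**Trend above the threshold.** Suppose that $|y|^2/n$ and $R_Q(f_\infty)$ are bounded and $m/\log m\gg\bar\Lambda$. Then the risk is within $o(1)$ of a nonincreasing function of $N$, however the groups differ in their covariates or responses. For ReLU and a well-conditioned design, $m\gg(1+n/d)\log n$ suffices.

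**Trend at the threshold.** The harm in (3) can be arbitrarily large. We have $\mathscr R(54/37)<1$ for every $\vartheta$, whereas $\mathscr R(\infty)\to\infty$ as $\vartheta\to\infty$. The majority groups of the example still satisfy (2), so the average error does not reveal the harm.

**Corollary 1 (the model of [1]).** Let covariates and weights be uniform on the sphere of radius $\sqrt d$. Let $y_i=\beta_{g_i}^\top x_i+\varepsilon_i$, with independent $g_i\sim{\rm Ber}(\pi)$ and $\varepsilon_i\sim N(0,\tau^2)$, $\tau>0$. Keep the norms and inner product of $\beta_0,\beta_1$ fixed. For $G\sim N(0,1)$, assume that $\mu_1=\mathbb E[G\sigma(G)]$ and $\mu_\star^2=\operatorname{Var}\sigma(G)-\mu_1^2$ are nonzero. Suppose $n/d\to\psi\in(0,\infty)$ and $N/n\to\gamma>1$. Define
$$\lambda=\mu_\star^2/\mu_1^2,\qquad\bar\beta=\pi\beta_1+(1-\pi)\beta_0,\qquad\bar\tau^2=\tau^2+\pi(1-\pi)|\beta_1-\beta_0|^2 .$$
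Let $t$ be the smaller root of $\lambda t=(1-t)(\psi-t)$, and let $v=t/(1+\psi+\lambda-2t)$. The minority risk converges in probability to
$$|\beta_0|^2-2t\,\beta_0^\top\bar\beta+(t-\lambda v)|\bar\beta|^2+v\bar\tau^2+\frac{(1-t)|\bar\beta|^2+\bar\tau^2}{\gamma-1},$$
which is strictly decreasing in $\gamma$.

### 3.2 Subsampling the majority groups

**Corollary 2.** Suppose there are $k$ groups, and we retain $m$ randomly chosen samples from each. Then $\kappa\le C_km^{-\eta/5}$. For large $m$, the bound (2) with $n=km$ therefore holds for every group, outside an event of probability $2k/m$.

*Proof.* Assumption 2 passes to subsets of the data. Hence the retained design has $\bar\Lambda\le C(km)^{1-\eta/2}$. ∎

## 4 Related work

**Random feature asymptotics.** Mei and Montanari [2] treat spherical covariates in the proportional regime, and Hu et al. [5] treat polynomial scalings with a positive ridge. Defilippis et al. [6] give dimension-free equivalents for the in-distribution risk under a concentration hypothesis on the eigenfunctions.

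Our practice of conditioning on the data and removing one neuron at a time comes from Louart et al. [7]. The closest result of this kind is by Latourelle-Vigeant and Paquette [8]. It assumes a positive ridge, centered features, proportional dimensions, and training and test matrices of bounded operator norm. All of these formulas agree with a Gaussian feature model. For exactly Gaussian features, the main terms of (2) come from an inverse Wishart computation; see Jacot et al. [9]. Wang and Zhu [10] compare random features with their kernel on nearly orthogonal data when $N\gg n$.

**Groups and distribution shift.** Tripuraneni et al. [11] prove monotonicity in the width under covariate shift, for Gaussian covariates and a common linear target in the proportional regime. Subramonian et al. [12] and Moisescu-Pareja and Dohmatob [13] analyze two heterogeneous groups with linear random projections.

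**Non-Gaussian corrections.** For fixed $n$ and $N\to\infty$, the terms $-\Delta/N$ and $\mathbb E[\rho h^2]/N$ are the classical bias and sandwich variance of misspecified least squares, with neurons in the role of observations. Kim [14] develops fixed-$n$ expansions for random feature ridge regression. Niu et al. [15] find a leverage-dependent bias for inverses of sampled matrices. Theorem 1 applies when $N/n$ is a constant, where higher orders in $n/N$ cannot be discarded. Dern et al. [16] state, under a subexponential condition, that the average interpolant equals $f_\infty$. Under our assumptions its mean on $\Omega$ can differ from $f_\infty$ at order one.

## 5 Summary and discussion

For nearly orthogonal data, overparameterization helps or is neutral for every group that is somewhat larger than $\Lambda$. It can hurt groups of size comparable to $\Lambda$, and balanced subsampling removes this possibility.

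**Scope.** We do not treat $N\le n$, which [1] covers in its own model. Assumption 2 excludes designs in which one direction carries a constant fraction of the energy. Sharpness refers to the class of activations in Assumption 1, and a particular activation such as ReLU might have a lower threshold.

## Appendix A. Preliminary estimates

This appendix controls the whitened features and their inverse covariance. Appendix B proves Theorem 1 by removing one or two neurons. Appendices C and D evaluate the formula.

We write $U=O(a)$ if $\|U\|_{L^p}\le C_pa$ for every $p<\infty$. Such bounds multiply, by Hölder's inequality, and are preserved by conditional expectation. We use three standard facts, valid for $p\ge2$ and either weight law.

* **Hypercontractivity** (see [17] for the sphere). A polynomial $F$ of degree at most $L$ satisfies $\|F\|_p\le(p-1)^{L/2}\|F\|_2$.
* **Poincaré's inequality.** $\|F-\mathbb EF\|_p\le C_p\|\,|\nabla F|\,\|_p$.
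* **Burkholder's inequality.** If $F$ is a function of $\theta_1,\dots,\theta_N$ and $F_j$ does not depend on $\theta_j$, then $\|F-\mathbb EF\|_p\le C_p\sqrt N\max_j\|F-F_j\|_p$.

Let $z=K^{-1/2}\phi$ and $z_j=z(\theta_j)$. Then $\mathbb Ezz^\top=I$, $\ell=|z|^2$ and $\mathbb E[r_xz]=0$.

### A.1 Moments

**Lemma 3.** For every $v\in\mathbb R^n$, $v^\top z=O(|v|)$. If $\sigma$ is not a polynomial, the bound $K\succeq cI$ follows from the other assumptions.

*Proof.* Let $e_i=x_i/|x_i|$, so that $|e_i^\top e_j|\le\beta:=\eta^{-2}n^{-\eta}$ for $i\ne j$. Their Gram matrix has trace $n$ and rank at most $d$. Hence $n^2/d\le n+n^2\beta^2$, and $d^{-1/2}\le C\beta$.

Suppose $T,T'$ are functions of $\theta^\top e$ and $\theta^\top e'$, for unit vectors $e,e'$, and are orthogonal to all polynomials of degree less than $L$. Then
$$|\mathbb E[TT']|\le C_L(|e^\top e'|+d^{-1/2})^L\|T\|_2\|T'\|_2.\tag{4}$$
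Indeed, for Gaussian weights the degree-$j$ orthonormal polynomials in the two directions have correlation $(e^\top e')^j$. On the sphere the correlation is the normalized Gegenbauer polynomial $\mathsf G_j(e^\top e')$. Laplace's formula gives $\mathsf G_j(s)=\mathbb E(s+\mathrm i\sqrt{1-s^2}\,U)^j$, where $U$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. The base has modulus at most $\min(1,|s|+|U|)$, which proves (4).

Write $\phi_i=P_i+T_i$, where $P_i$ is the projection onto polynomials of degree less than $L$. Both parts are functions of $\theta^\top e_i$. Assumption 1 and hypercontractivity give $T_i=O(1)$ and $\|\sum v_iP_i\|_p\le C_{p,L}\|v^\top\phi\|_2$.

Fix an even $p$, take $L\ge p/\eta$, and expand $\mathbb E(\sum v_iT_i)^p$. Tuples in which each index occurs at least twice contribute at most $C|v|^p$.

Suppose instead that $i$ occurs exactly once. Let $F$ be the product of the other factors and $W$ the span of their directions. Let $\mathsf O$ be Haar distributed among the orthogonal maps that fix $W$ pointwise. Since $F\circ\mathsf O=F$,
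$$|\mathbb E[T_iF]|^2\le C\|\mathbb E_{\mathsf O}\,T_i\circ\mathsf O\|_2^2=C\,\mathbb E_{\mathsf O}\mathbb E[T_i\cdot T_i\circ\mathsf O]\le C\beta^L .$$
The last step uses (4). The projection of $e_i$ on $W$ has squared norm at most $C\beta^2$, and its component in $W^\perp$ is rotated uniformly, so $e_i^\top\mathsf Oe_i=O(\beta)$. These tuples contribute at most $Cn^{p/2}\beta^{L/2}|v|^p\le C|v|^p$. Since $|v|\le c_K^{-1/2}\|v^\top\phi\|_2$, the first claim follows. This argument takes $n$ large in terms of $p$; for bounded $n$ the claim is immediate from $K\succeq c_KI$.

For the second claim, take $L=\lceil2/\eta\rceil$. We have $K\succeq(\mathbb ET_iT_j)_{ij}$, and the off-diagonal row sums of the latter matrix are $o(1)$ by (4). On some compact interval, $\sigma$ has positive $L^2$ distance from polynomials of degree less than $L$. The densities of the $\theta^\top x_i/\sqrt d$ are uniformly bounded below there. Thus $\mathbb ET_i^2\ge c$. ∎

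Lemma 3 gives $r_x=O(1)$. By Minkowski's inequality it also gives $|Bz|=O(\|B\|_F)$ for every matrix $B$.

The Jacobian of $z$ has norm at most $C\sqrt\Lambda\,M$, where $M=\max_i|\sigma'(\theta^\top x_i/\sqrt d)|$. For Lipschitz $\sigma$, $M$ is bounded. In general $\|M\|_p\le C_pn^{1/p}$ for all $p$, so $M=O(n^{\iota/4})$. Poincaré's inequality now yields
$$z^\top Bz-\operatorname{tr}B=O\big(\bar\Lambda^{1/2}\|B\|_F\big).\tag{5}$$
Bessel's inequality and the dual form of (5) give, for $F\in L^2$,
$$|\mathbb E[Fz]|\le\|F\|_2,\qquad\|\mathbb E[F(zz^\top-I)]\|_F\le C\bar\Lambda^{1/2}\|F\|_2.\tag{6}$$

### A.2 The smallest eigenvalue

The next proof uses the small-ball method [18]. See [19] for related bounds.

**Lemma 4.** With probability at least $1-e^{-cN}$, $\ \sum_{j\le N-3}z_jz_j^\top\succeq cNI$.

*Proof.* Fix a small $t>0$. Let $A=\sum_{j\le n}z_jz_j^\top$ and $\tau=t\operatorname{tr}(A+tnI)^{-1}$. The Sherman–Morrison formula gives
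$$\tau=\frac1n\sum_{j\le n}\frac1{1+z_j^\top(A-z_jz_j^\top+tnI)^{-1}z_j}.$$
Removing one vector changes $\tau$ by at most $1/n$, so $\tau$ concentrates by the bounded differences inequality. Together with (5), this gives $\mathbb E\tau=(1+\mathbb E\tau/t)^{-1}+o(1)$. Hence $\mathbb E\tau\le\sqrt t+o(1)$, and $\tau\le2\sqrt t$ with probability $1-e^{-c_tn}$.

Condition on such an $A$, and take $n'=\lceil\eta n/2\rceil$ further vectors. The set $E=\{v:|v|=1,\ v^\top Av\le tn\}$ lies in the ellipsoid $v^\top(I+A/(tn))v\le2$. With independent signs $s_j$, therefore,
$$\mathbb E\sup_{v\in E}\Big|\frac1{n'}\sum_js_jv^\top z_j\Big|\le\sqrt{2n\tau/n'}\le Ct^{1/4}.$$
Lemma 3 and the Paley–Zygmund inequality give $\mathbb E\min(|v^\top z|,1)\ge c_*>0$ for unit $v$. Take $t$ small. By symmetrization, contraction and bounded differences, the empirical mean of $\min(|v^\top z_j|,1)$ exceeds $c_*/2$ on all of $E$, with probability $1-e^{-cn}$. Unit vectors outside $E$ already satisfy $v^\top Av>tn$.

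Thus a block of $n+n'$ vectors has smallest eigenvalue at least $cn$ with probability $1-e^{-cn}$. The $N-3$ vectors contain $k\asymp N/n$ disjoint blocks, with $k\ge1$. More than half of them fail with probability at most $2^ke^{-cnk/2}\le e^{-c'N}$. ∎

### A.3 The inverse covariance

For a set $\mathcal I$ of at most three indices, let
$$S_{\mathcal I}=\frac1N\sum_{j\notin\mathcal I}z_jz_j^\top,\qquad G_{\mathcal I}=S_{\mathcal I}^{-1}\mathbf 1\{S_{\mathcal I}\succeq cI\}.$$
We omit the subscript when $\mathcal I$ is empty, so $\Omega=\{S\succeq cI\}$. The algebraic identities below hold outside an event of probability $e^{-cN}$. All terms in them have moments polynomial in $N$. We suppress the resulting exponentially small errors.

**Lemma 5.** Let $w=1-n/N$, $H=G_{\mathcal I}$ with $|\mathcal I|\le2$, and $H^\circ=H-\mathbb EH$. For deterministic $a,b,B$ and an independent copy $z$:

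1. $a^\top H^\circ b=O(|a||b|N^{-1/2})$;
2. $\operatorname{tr}(BH^\circ)=O(\chi\|B\|_F)$;
3. $\|\mathbb EH-I/w\|_{\rm op}\le C\chi$;
4. $z^\top BHz/N=\operatorname{tr}B/(Nw)+O(\chi\|B\|_{\rm op})$.

*Proof.* For $j\notin\mathcal I$, put $H'=G_{\mathcal I\cup\{j\}}$ and $\omega=(1+z_j^\top H'z_j/N)^{-1}$. Then
$$H=H'-\omega H'z_jz_j^\top H'/N.$$
So $a^\top(H-H')b=O(|a||b|/N)$. Burkholder's inequality gives claim 1, and taking expectations gives $\|\mathbb EH-\mathbb EH'\|_{\rm op}\le C/N$.

By (5), $\omega=\omega'+O(\chi)$, where $\omega'=(1+\operatorname{tr}H'/N)^{-1}$. Hence
$$\omega\,z_j^\top H'BH'z_j=\omega'\operatorname{tr}(H'BH')+O\big((\bar\Lambda^{1/2}+\chi\sqrt n)\|B\|_F\big).$$
The main term does not depend on $\theta_j$, and $\chi\sqrt n\le\bar\Lambda^{1/2}$. Burkholder's inequality gives claim 2.

It follows that $\omega_1:=(1+z_1^\top G_1z_1/N)^{-1}=w'+O(\chi)$, where $w'=(1+\operatorname{tr}\mathbb EG_1/N)^{-1}$. In operator norm,
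$$I=\mathbb E[SG]=\mathbb E[\omega_1z_1z_1^\top G_1]=w'\,\mathbb EG_1+O(\chi).$$
Taking traces gives $n/N=1-w'+O(\chi)$, so $w'=w+O(\chi)$. This proves claim 3. Claim 4 follows from (5) and claims 2 and 3. ∎

## Appendix B. Proof of Theorem 1

By homogeneity we may assume that $e=K^{-1/2}y$ is a unit vector. Then $h=e^\top z$ and $J=1/N$. Put $v=Ge$, $v_1=G_1e$ and $A_j=z_j^\top v$. On $\Omega$,
$$\hat f(x)-f_\infty(x)=D(x):=\frac1N\sum_jr_x(\theta_j)A_j,$$
and $D=0$ outside $\Omega$. Sherman–Morrison gives
$$A_1=\omega_1z_1^\top v_1=O(1),\qquad v=v_1-G_1z_1A_1/N.\tag{7}$$

### B.1 Proof of Lemma 1

Let $H$ be $G_1$ or $G_{12}$, and let $\mathbb E_\theta$ integrate over an independent neuron. Put
$$q=z^\top Hz/N,\qquad\omega=(1+q)^{-1},\qquad u=z^\top He,\qquad m_H(x)=\mathbb E_\theta[r_x\omega u].$$
By (7), $\mathbb ED=\mathbb Em_{G_1}$. It therefore suffices to prove
$$\big(\mathbb E\|m_H+\Delta/N\|_Q^2\big)^{1/2}\le C\delta N^{-1/2}.\tag{8}$$
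The bounds on functions of $x$ in this subsection refer to this norm.

Let $\bar q=n/(Nw)$, so that $(1+\bar q)^{-1}=w$. Lemma 5 gives $q-\bar q=O(\chi)$, and hence
$$\omega=w-w^2(q-\bar q)+O(\chi^2).$$
By the definition of $\epsilon$, the remainder contributes at most $C\epsilon\chi^2=C\zeta N^{-1/2}$ to $m_H$. Since $\mathbb E_\theta[r_xu]=0$, terms of $\omega$ that are constant in $\theta$ contribute nothing.

Write $H=I/w+E_0+H^\circ$, where $\|E_0\|_{\rm op}\le C\chi$. Up to the remainder just bounded, $-m_H(x)/w^2$ equals
$$\frac{\mathbb E_\theta[r_x(\ell-n)u]}{Nw}+\frac{\mathbb E_\theta[r_x(z^\top E_0z-\operatorname{tr}E_0)u]}{N}+\frac{\mathbb E_\theta[r_x(z^\top H^\circ z)u]}N .$$

*First term.* Substitute $u=h/w+z^\top E_0e+z^\top H^\circ e$, and note that $(\ell-n)/N=O(\chi)$ by (5). The first summand gives $\Delta/(Nw^2)$. The second gives at most $C\epsilon\chi^2$. The third gives $a_x^\top H^\circ e/w$, where $a_x=\mathbb E[r_x(\ell-n)z]/N$. By (6), $|a_x|\le C\chi$, so Lemma 5(1) bounds it by $C\chi N^{-1/2}$.

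*Second term.* By (5) and $\|E_0\|_F\le C\chi\sqrt n$, it is at most $C\epsilon\chi^2$.

*Third term.* Call it $F(x)$. We bound it in two ways. Applying Lemma 5(1) conditionally on $z$ gives $z^\top H^\circ z/N=O(N^{-1/2})$. Hence $F$ has norm at most $C\epsilon N^{-1/2}$.

Alternatively, let $z^{(k)}$ be the $k$th coordinate of $z$, and write
$$F(x)=\frac1N\sum_{k\le n}(He)_k\operatorname{tr}(H^\circ M_{x,k}),\qquad M_{x,k}=\mathbb E[r_xz^{(k)}zz^\top].$$
Since $\mathbb E[r_xz^{(k)}]=0$, (6) gives $\|M_{x,k}\|_F\le C\bar\Lambda^{1/2}$. Cauchy–Schwarz, $|He|\le C$ and Lemma 5(2) then give
$$\mathbb EF(x)^2\le CN^{-2}n\chi^2\bar\Lambda\le C\chi^4 .$$
So $F$ has norm at most $C\min(\epsilon N^{-1/2},\chi^2)\le C\sqrt\zeta\,N^{-1/2}$. This proves (8). ∎

### B.2 Proof of Lemma 2

Fix $x$ and write $r_j=r_x(\theta_j)$. By exchangeability,
$$\mathbb ED(x)^2=\frac1N\mathbb E[r_1^2A_1^2]+\Big(1-\frac1N\Big)\mathbb E[r_1r_2A_1A_2].\tag{9}$$

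**Diagonal term.** Let $B$ be symmetric with $\|B\|_{\rm op}\le C$. Since $e=Sv=N^{-1}\sum_jz_jA_j$, (7) gives
$$\mathbb E[e^\top Bv]=\mathbb E[A_1z_1^\top Bv_1]-\mathbb E[A_1^2z_1^\top BG_1z_1/N].$$
Apply Lemma 5 to each of the three terms, using $\omega_1=w+O(\chi)$, and multiply by $w$. This gives
$$w^2\,\mathbb E[v_1^\top Bv_1]=e^\top Be+\frac{\operatorname{tr}B}{N}\,\mathbb EA_1^2+O(\chi).$$
For $B=I$ the left side is $\mathbb EA_1^2+O(\chi)$. Hence $\mathbb EA_1^2=N/(N-n)+O(\chi)$.

Now take $B=\mathbb E[r_x^2zz^\top]$, whose norm is bounded by Lemma 3. The left side is $\mathbb E[r_1^2A_1^2]+O(\chi)$, and $\operatorname{tr}B=n\,\mathbb Er_x^2+O(N\chi)$ by (5). Therefore
$$\mathbb E[r_1^2A_1^2]=\mathbb E[r_x^2h^2]+\frac n{N-n}\,\mathbb Er_x^2+O(\chi).\tag{10}$$

**Off-diagonal term.** Take $H=G_{12}$. In this step, $\omega_j$ and $u_j$ denote the functions $\omega,u$ of Section B.1 evaluated at $\theta_j$. Put $q_{12}=z_1^\top Hz_2/N$, which is $O(N^{-1/2})$ by Lemma 3. The Woodbury identity gives
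$$A_1=\frac{\omega_1(u_1-q_{12}\omega_2u_2)}{1-\omega_1\omega_2q_{12}^2},$$
and symmetrically for $A_2$. Since $H\succeq0$, the denominator is at least $\omega_1\omega_2$, so its inverse is $O(1)$. Expanding,
$$A_1A_2=\omega_1\omega_2\Big\{u_1u_2-q_{12}(\omega_1u_1^2+\omega_2u_2^2)+3q_{12}^2\omega_1\omega_2u_1u_2\Big\}+O(N^{-3/2}).$$
Multiply by $r_1r_2$ and integrate over $\theta_1,\theta_2$.

* The term without $q_{12}$ gives $m_H(x)^2$.
* Each linear term gives, up to sign,
$$N^{-1}\,\mathbb E_\theta[r_x\omega^2u^2z]^\top H\,\mathbb E_\theta[r_x(\omega-w)z].$$
By (6) this is $O(\chi/N)$.
* The quadratic term gives $3N^{-2}\operatorname{tr}(M'HM'H)$, where $M'=\mathbb E_\theta[r_x\omega^2u\,zz^\top]$. We have $\mathbb E_\theta[r_x\omega^2u]=\mathbb E_\theta[r_x(\omega^2-w^2)u]=O(\chi)$. So (6) gives $\|M'\|_F=O(\chi\sqrt n+\bar\Lambda^{1/2})$, and the term is $O(\chi^2/N)$.

Also $m_H(x)=\mathbb E_\theta[r_x(\omega-w)u]=O(\chi)$. Insert these bounds and (10) into (9), and integrate over $Q$:
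$$\mathbb E\|D\|_Q^2=\mathbb E\|m_{G_{12}}\|_Q^2+\mathscr V_N+O(\chi/N).$$
Lemma 2 now follows from (8). ∎

### B.3 The risk and its concentration

Expanding $\|(f_\infty-f_\star)+D\|_Q^2$ and applying Lemmas 1 and 2 gives (1).

For the variance bound, regard $r_j$ as the element $x\mapsto r_x(\theta_j)$ of $L^2(Q)$. Define
$$W=\frac1N\sum_{j\ge2}r_jz_j^\top,\qquad\hat C=\frac1N\sum_{j\ge2}r_j\otimes r_j,\qquad D_1=Wv_1 .$$
By (7), $D-D_1=A_1\Xi/N$, where $\Xi=r_1-WG_1z_1$.

A Schur complement gives $WG_1W^*\preceq\hat C$, and hence $WG_1^2W^*\preceq C\hat C$. We have $\operatorname{tr}\hat C=O(1)$. A second moment bound in Hilbert–Schmidt norm gives $\mathbb E\|\hat C\|_{\rm op}\le\epsilon^2+CN^{-1/2}$. Therefore $\|\Xi\|_Q=O(1)$. Moreover, for any $g$ independent of $\theta_1$ with $\|g\|_Q\le1$,
$$\mathbb E[A_1^2\langle g,\Xi\rangle_Q^2]\le C\big(\mathbb E\langle g,\Xi\rangle_Q^2\big)^{1/2}\le C(\epsilon+N^{-1/4}).$$

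The function $\Phi(D)=(J+\|f_\infty-f_\star+D\|_Q^2)^{1/2}$ has gradient of norm at most $1$ and Hessian of norm at most $\sqrt N$. Expand it at $D_1$, take $g=\nabla\Phi(D_1)$, and apply the Efron–Stein inequality:
$$\operatorname{Var}\Phi(D)\le N\,\mathbb E\big(\Phi(D)-\Phi(D_1)\big)^2\le CN^{-1}(\epsilon+N^{-1/4})+CN^{-2}.$$
Conditioning on $\Omega$ costs at most a factor $1/\mathbb P(\Omega)$. ∎

## Appendix C. Proof of Theorem 2

### C.1 Groups above the threshold

We use the following Bernstein inequality [20, Theorem 7.7.1]. Suppose the $W_i$ are independent, centered and self-adjoint, with $\lambda_{\max}(W_i)\le L$ and $\sum\mathbb EW_i^2\preceq V$. Then for $t\ge\|V\|^{1/2}+L/3$,
$$\mathbb P\Big(\lambda_{\max}\big(\textstyle\sum W_i\big)\ge t\Big)\le\dfrac{4\operatorname{tr}V}{\|V\|}\exp\Big(-\dfrac{t^2/2}{\|V\|+Lt/3}\Big).$$
The bound is dimension-free, and it extends to our Hilbert space setting by finite-rank approximation.

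Let $Y_1,\dots,Y_m$ be i.i.d. vectors with $|Y_i|\le M_0$. Let $T$ be their second moment operator and $\hat T$ its empirical version. With $\lambda=C\log m/m$,
$$\mathbb P(T\preceq2\hat T+\lambda I)\ge1-1/m.\tag{11}$$
This is trivial if $\|T\|\le\lambda$. Otherwise put $Y_i'=(T+\lambda)^{-1/2}Y_i$ and $T'=T(T+\lambda)^{-1}$. Apply the inequality with
$$W_i=T'-Y_i'\otimes Y_i',\qquad L=M_0^2/\lambda,\qquad V=mLT',\qquad t=m/2.$$
The failure probability is at most $8Le^{-3m/(28L)}$, which is at most $1/m$ for large $C$.

Apply (11) to the group's covariates, first with $Y=\varphi_x\in L^2$ and then with $Y=x/\sqrt d$. In the first case $\hat T$ vanishes on the orthogonal complement of the training features. With probability at least $1-2/m$ we obtain
$$\epsilon^2\le\frac{C\log m}m,\qquad\Big\|\int\frac{xx^\top}d\,dQ\Big\|_{\rm op}\le\frac{2\Lambda+C\log m}{m}\le C\kappa^2.\tag{12}$$
Hence $\chi\le C\kappa$, $\zeta=\epsilon\bar\Lambda^{1/2}\chi\le C\kappa^2$, and $\delta\le C\kappa$.

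*The displacement.* By (5),
$$\|\Delta\|_Q/N\le\epsilon\|(\ell-n)h\|_2/N\le C\epsilon\bar\Lambda^{1/2}\sqrt J\le C\kappa\sqrt J .$$

*The covariance.* Put $U=\int r_xK^{-1}k_x\,dQ$. Then
$$\tfrac12\nabla\rho=\int r_x\,\sigma'\Big(\frac{\theta^\top x}{\sqrt d}\Big)\frac x{\sqrt d}\,dQ-(\nabla\phi)^\top U .$$
By (12) and Cauchy–Schwarz, the first term has mean square at most $C\kappa^2$.

For the second term, $|K^{-1}k_x|\le C$ gives $|U|=O(1)$. The definition of $\epsilon$, applied in dual form to each coordinate, gives $\mathbb E|U|^2\le C\epsilon^2$. Also $\|\nabla\phi\|_{\rm op}^2\le\Lambda M^2$, which is at most $C\bar\Lambda$ outside an event whose probability is smaller than any power of $1/n$. So the second term also has mean square at most $C\kappa^2$.

Poincaré's inequality gives $\operatorname{Var}\rho\le C\kappa^2$. Hence $|\operatorname{Cov}(\rho,h^2)|/N\le C\kappa J$. Inserting these bounds into (1) proves (2). ∎

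### C.2 Groups at the threshold

**The model.** Let $n$ be even and $d=n^3$. Set
$$n_0=2m,\qquad n_1=n-n_0,\qquad s=\vartheta\sqrt{n_0/n_1},\qquad t=n_0^{-1/4}.$$
The groups are indexed by $(g,u)\in\{0,1\}\times\{\pm1\}$, and group $(g,u)$ has $n_g/2$ samples. Each sample draws an independent uniform index $j\in\{3,\dots,d\}$. With $e_1,\dots,e_d$ the standard basis,
$$\begin{aligned}g=1:&\quad x/\sqrt d=se_1+un_1^{-1/2}e_2+\sqrt2\,e_j,&&y=u,\\ g=0:&\quad x/\sqrt d=t(e_1+ue_2)+\sqrt{1-2t^2}\,e_j,&&y=-u.\end{aligned}$$
We evaluate the group $(0,+1)$, for which $f_\star=-1$.

With probability tending to one, the training indices are distinct and the first bound in (12) holds. We work on this event. The normalized inner products are at most $C(s^2+t^2)$, and $\Lambda=\vartheta^2n_0+O(\sqrt{n_0})$.

Let $b=(b_1,b_2)$ be the first two coordinates of $\theta$. Given $b$, the training features are independent. For $g=1$, their conditional mean and variance are
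$$\mu(p)=p^3+p^2+3p+1,\qquad\nu(p)=2\mu'(p)^2+2\mu''(p)^2+48,$$
evaluated at $p=sb_1+ub_2/\sqrt{n_1}$. Note that $\nu(0)=74$ and $\nu'(0)=72$.

For $g=0$ the preactivation is standard Gaussian, and $\sigma$ is the sum of the Hermite polynomials of degrees two and three. The conditional mean is $t^2\{(b_1+ub_2)^2-2\}+O(t^3)$, and it is exactly orthogonal to $b_2$. The conditional variance is $8+O(t)$.

In particular $K\succeq7I$ for large $n$. So Assumption 2 holds for any $\eta<\min(a/2,1-a)$. Also $\epsilon\to0$ and $\zeta\le Cn^{\iota+(a-1)/2}\sqrt{\log n}\to0$. It remains to evaluate the terms of (1).

**The kernel interpolant.** The law of $\theta$ is invariant under permutations of the coordinates attached to the samples of one group. It is also invariant under the reflection that sends $b_2$ to $-b_2$ and exchanges the coordinates attached to $(g,+1)$ and $(g,-1)$. Under this reflection $\ell$ is even and $h$ is odd. Therefore
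$$h=\alpha_1F_1+\alpha_0F_0,\qquad F_g=n_g^{-1/2}\sum_{i:\,g_i=g}u_i\phi_i .$$
The conditional means $\bar F_g=\mathbb E[F_g\mid b]$ satisfy
$$\bar F_1=3b_2+2sb_1b_2+O(s^2),\qquad\bar F_0=2b_1b_2+O(t),\qquad\mathbb E[b_2\bar F_0]=0.$$
Hence $\mathbb EF_1^2\to83$, $\mathbb EF_0^2\to12$ and $\mathbb E[F_0F_1]=(4+o(1))s$. The interpolation equations $\mathbb E[hF_1]=\sqrt{n_1}$ and $\mathbb E[hF_0]=-\sqrt{n_0}$ give
$$\frac{\alpha_1}{\sqrt n}\to\frac1{83},\qquad\frac{\alpha_0}{\sqrt{n_0}}\to-\frac1{12}\Big(1+\frac{4\vartheta}{83}\Big),\qquad\frac{\mathbb Eh^2}{n}\to\frac1{83}.$$

Call a test point *fresh* if its index does not occur in training. The other points have $Q$-mass $O(n^{-2})$. They are negligible, because $|f_\infty|+|\Delta|/N\le C\sqrt n$ and $r_x=O(1)$.

For fresh $x$, write $\varphi_x=\mathbb E[\varphi_x\mid b]+\xi_x$. The term $\xi_x$ is centered given $b$ and the training features. Compare $f_\infty(x)=\mathbb E[\varphi_xh]$ with $-1=\mathbb E[\phi_ih]$ for a training point of the same group. They differ only through the conditional variance of $\phi_i$, so
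$$f_\infty(x)-f_\star(x)=-(8+o(1))\frac{\alpha_0}{\sqrt{n_0}}\to\frac23+\frac{8\vartheta}{249}.\tag{13}$$

**The leverage.** Split $\mathbb R^n$ into the vectors that are constant on each group and their orthogonal complement. Both subspaces are invariant under $K$. On the complement, $K$ acts within group $k$ as multiplication by the mean conditional variance $\bar\nu_k$. Thus
$$\ell=\ell_0+\sum_k\bar\nu_k^{-1}\sum_{i\in k}(\phi_i-\bar\phi_k)^2,$$
where $\bar\phi_k$ is the group average. The term $\ell_0$ is the squared norm of a four-dimensional projection of $z$, so it is $O(1)$. Given $b$, the double sum fluctuates by $O(\sqrt n)$. Expanding its conditional mean gives
$$\ell-n=\frac{72}{74}\,nsb_1+O(ns^2+n_0+\sqrt n)=ns\Big(\frac{36}{37}b_1+o(1)\Big)$$
in every $L^p$.

**The displacement.** For fresh $x$ we have $r_x=\xi_x+\bar r$, where $\bar r$ is the residual of $\mathbb E[\varphi_x\mid b]$ after projection on the training features. The term $\xi_x$ does not contribute to $\Delta(x)$. By parity, only the odd part of $\bar r$ does.

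That odd part is $n_0^{-1/2}$ times the residual of $\bar F_0$ after projection on $F_0$ and $F_1$. By the moments above, this residual is $\bar F_0-F_0/3+o(1)$. Also $h/\sqrt n=F_1/83+o(1)$. Both errors vanish in every $L^p$. Conditional independence gives
$$\mathbb E[b_1(\bar F_0-F_0/3)F_1]=\tfrac23\,\mathbb E[b_1\bar F_0\bar F_1]\to4.$$
Since $s\sqrt{n/n_0}\to\vartheta$,
$$\frac{\Delta(x)}n\to\vartheta\cdot\frac{36}{37}\cdot\frac4{83}=\frac{144\vartheta}{3071}.\tag{14}$$

**The variance.** Approximating $\mathbb E[\varphi_x\mid b]$ by the group average shows that $\|\bar r\|_2\le Cm^{-1/2}$. Hypercontractivity gives the same order in $L^4$. Given $b$, the $\xi_x$ are independent across the fresh indices and have variance $8+O(t)$. Hence $\rho\to8$ in $L^2$, and
$$\mathscr V_N\to\frac{8}{83(\gamma-1)}.$$
Together with (13), (14) and both parts of Theorem 1, this proves (3).

**Monotonicity.** Put $B=\frac23+\frac{8\vartheta}{249}$ and $B'=\frac{144\vartheta}{3071}$. Then
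$$\gamma^2\mathscr R'(\gamma)=2B'\Big(B-\frac{B'}\gamma\Big)-\frac8{83}\cdot\frac{\gamma^2}{(\gamma-1)^2}.$$
For $\vartheta\le1$ we have $2BB'<0.07<8/83$, so the derivative is negative. For $\vartheta\ge6$ and $\gamma\ge2$, the first term is at least $2B'(B-B'/2)>0.40$. The subtracted term is at most $32/83<0.39$, so the derivative is positive. ∎

## Appendix D. Proof of Corollary 1

In this appendix, limits and orders are in probability over the data. All $n$ covariates have law $Q$, so we may take $m=n$. Also $\Lambda=O(1)$ and $\max_{i\ne j}|x_i^\top x_j|/d=O(\sqrt{\log d/d})$.

Expand the kernel as
$$\mathbb E[\varphi_x\varphi_{x'}]=\sum_jc_j\mathsf G_j(x^\top x'/d).$$
Here $c_j\ge0$, $c_0$ is bounded, $c_1\to\mu_1^2$ and $\sum_{j\ge2}c_j\to\mu_\star^2$.

For $n\asymp d$, the matrix $(\mathsf G_2(x_i^\top x_l/d))_{il}$ tends to $I$ in operator norm [21, Proposition 3]. For $j\ge3$ the same holds uniformly, by the bound behind (4) and row sums. With $\Gamma=XX^\top/d$, we obtain in operator norm
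$$K=c_0\mathbf 1\mathbf 1^\top+\mu_1^2(\Gamma+\lambda I)+o(1).$$
Assumption 2 therefore holds. By (2) and the variance bound in Theorem 1, it suffices to find the limits of $R_Q(f_\infty)$, $\mathbb E\rho$ and $\mathbb Eh^2/n$.

The law of the data is invariant under independent sign changes of the pairs $(x_i,y_i)$. Hence $\mathbf 1^\top(\Gamma+\lambda I)^{-1}y=O(\sqrt n)$. Sherman–Morrison then gives
$$K^{-1}y=\mu_1^{-2}(\Gamma+\lambda I)^{-1}y+o(\sqrt n),\qquad c_0\mathbf 1^\top K^{-1}y\to0,\qquad c_0-c_0^2\mathbf 1^\top K^{-1}\mathbf 1\to0 .$$
Spherical harmonics of different degrees are orthogonal, and each degree $j\ge2$ has dimension at least $cd^2$. So
$$\int k_xk_x^\top dQ=c_0^2\mathbf 1\mathbf 1^\top+c_1^2\Gamma/d+O(d^{-2}),$$
where the last term collects the degrees $j\ge2$. It follows that
$$\|f_\infty-\hat\beta^\top x\|_Q\to0,\qquad\hat\beta=X^\top(\Gamma+\lambda I)^{-1}y/d .$$

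The Marchenko–Pastur law gives
$$d^{-1}\operatorname{tr}\Gamma(\Gamma+\lambda I)^{-1}\to t,\qquad d^{-1}\operatorname{tr}\Gamma(\Gamma+\lambda I)^{-2}\to-\partial_\lambda t=v.$$
Therefore $\mathbb E\rho\to\mu_1^2(1-t+\lambda)$.

Write $y=X\bar\beta+\tilde\varepsilon$. Given $X$, the $\tilde\varepsilon_i$ are independent and centered, with variances $\tau^2+\pi(1-\pi)\{(\beta_1-\beta_0)^\top x_i\}^2$. Their conditional fourth moments are uniformly $O(\log^2n)$. By Chebyshev's inequality, the normalized linear and quadratic forms in $\tilde\varepsilon$ may be replaced by their conditional means.

Next, multiplying $X$ on the right by a Haar orthogonal matrix preserves its law and leaves $\Gamma$ unchanged. Each remaining bilinear form $a^\top Ba'$, with $a,a'$ fixed combinations of $\beta_0,\beta_1$ and $\|B\|_{\rm op}=O(1)$, may thus be replaced by $a^\top a'\operatorname{tr}B/d$. This gives
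$$R_Q(f_\infty)\to|\beta_0|^2-2t\,\beta_0^\top\bar\beta+(t-\lambda v)|\bar\beta|^2+v\bar\tau^2,$$
$$\frac{\mu_1^2\,\mathbb Eh^2}{n}\to\frac t\psi|\bar\beta|^2+\frac{\psi-t}{\psi\lambda}\bar\tau^2 .$$
Finally, $\lambda t=(1-t)(\psi-t)$ implies $1-t+\lambda=\psi(1-t)/t$. Hence
$$\mathbb E\rho\;\mathbb Eh^2/n\to(1-t)|\bar\beta|^2+\bar\tau^2,$$
which is positive because $t<1$ and $\tau>0$. Substituting in (2) completes the proof. ∎
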